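# Which Layers of a Bayesian Neural Network Need To Be Stochastic?

Claude

*Autonomous unpublished manuscript*

## Abstract

Partially stochastic networks integrate over some parameters and fit the rest by maximising the marginal likelihood or its variational bound. We determine which layers of a wide ReLU network can be fitted in this way without regularisation: only the last. Fitting the output layer, or one scale per hidden unit, raises the log evidence above that of a single fixed Bayesian model by an amount that grows only polylogarithmically with the width. This yields oracle inequalities for exponentially overparameterised networks. In contrast, fitting any hidden weight matrix allows the network to overfit pure noise. Finally, we prove that partial stochasticity can beat both extremes. On a problem whose target is one neuron, a shallow network with a stochastic input layer and a deterministic output layer has vanishing error. The Gaussian fully stochastic network, the deterministic network and the stochastic last-layer network all have constant error, even with the best prior variance or weight decay in hindsight.

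## 1 Introduction

Sharma et al. (2023) asked whether Bayesian neural networks (BNNs) need to be fully stochastic. They proved that a few random biases suffice to represent conditional distributions. They also observed that partially stochastic networks often predict better than fully stochastic ones, with stochastic input layers a promising choice.

Their theorem concerns what a network can represent, so it cannot explain this observation or tell us where to put the stochasticity. Linhard and Filippone (2026) list the latter question as open. The difficulty is statistical: deterministic parameters are fitted to the same data that the posterior conditions on. Counting parameters suggests that this must fail once they outnumber the observations.

We show that the count is misleading. When deterministic parameters are attached to exchangeable stochastic units, only their unordered collection matters, and the stochastic weights blur even that. Consider a shallow network with $M$ units and $d$ inputs. Optimising its $M$ output weights costs about $\sqrt d\,\log^3M$ nats, whereas the parameter count suggests at least $M$.

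Our contributions are:

1. **Output weights and unit scales are almost free to fit (§4).** All the priors they induce are dominated by one hierarchical prior. Joint training therefore competes with every small subnetwork, with polylogarithmic dependence on the width.
2. **No other layer is (§5).** At any depth, a layerwise split avoids overfitting the evidence if and only if all hidden weight matrices are stochastic.
3. **Partial stochasticity can beat both extremes (§6).** Of the four splits of a shallow network, only "stochastic input, deterministic output" solves a certain single-neuron problem.

## 2 Background

**Networks.** Let $\sigma(t)=\max(t,0)$. A network with $L$ hidden layers of width $M$ is
$$
h^0(x)=x\in\mathbb R^d,\qquad h^\ell(x)=g^\ell\odot\sigma\big(W^\ell h^{\ell-1}(x)\big),\qquad f(x)=\sum_{j=1}^M h^L_j(x).
$$
We call $g^\ell\in\mathbb R^M$ the *gains* of layer $\ell$. The last gains, $a=g^L$, are the output layer. Stochastic hidden weights have the prior $\pi$ with independent $\mathcal N(0,1)$ entries. Biases can be supplied by a constant input coordinate.

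For a dynamic range $A\ge2$, a number is *admissible* if it is zero or has magnitude in $[1/A,A]$.

**Data.** We fix inputs $x_1,\dots,x_N$ with $\|x_i\|\le2$ and identify a function with its vector of values on them. We observe $y=f^*+\xi$, where $\xi\sim\mathcal N(0,I_N)$. The likelihood is $p(y\mid f)=\mathcal N(y;f,\tau I)$ for a fixed $\tau\ge1$. Thus $\tau=1$ is the correct likelihood and $\tau>1$ is a tempered one.

Throughout, $\Lambda=\log(AMNd)$. The constants $c,C>0$ are universal in §4 and may depend on $L$ and $\tau$ afterwards.

**Joint Training.** Split the parameters into a stochastic set $\Theta_S$ and a deterministic set $\Theta_D$. Joint training maximises
$$
\mathcal L(\Theta_D,q)=\mathbb E_q\log p(y\mid f)-\mathrm{KL}(q\,\|\,\text{prior})
$$
over $\Theta_D$ and over distributions $q$ on $\Theta_S$ in a family $\mathcal Q$. We repeatedly use the identity
$$
\log\mathbb E_{P}\,e^{\varphi}=\sup_q\{\mathbb E_q\varphi-\mathrm{KL}(q\|P)\}. \tag{1}
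$$
When $\mathcal Q$ is unrestricted, (1) shows that $q$ becomes the exact posterior and that $\Theta_D$ maximises the evidence $Z(\Theta_D)=\mathbb E_{\Theta_S}\,p(y\mid f)$.

## 3 Related Work

**Choosing the Stochastic Subset.** Daxberger et al. (2021) and Raha et al. (2026) choose subsets to approximate a Laplace posterior. Linhard and Filippone (2026) certify the expressivity of a split and show that hybrid sampling and optimisation targets a penalised evidence. We study the risk of the resulting predictions.

Nakajima and Watanabe (2006) analysed the integration of one layer and optimisation of the other in *linear* networks. Ober et al. (2021) showed that deterministic features can overfit the evidence of a stochastic last layer. Theorem 3 extends that phenomenon to every hidden layer.

**Adaptive BNNs.** Adaptive rates are known for heavy-tailed priors (Castillo and Egels, 2025; Agapiou et al., 2026) and for variational selection among architectures (Ohn and Lin, 2024). Learning scales from the evidence goes back to MacKay (1995). General empirical Bayes theory pays for a cover of the hyperparameter space (Rousseau and Szabó, 2017). Here that space may have exponentially more dimensions than there are observations.

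**Limitations of Wide BNNs.** Wide Gaussian BNNs behave like kernel methods (Neal, 1996; Aitchison, 2020). Coulson and Wells (2026) show that fixed-scale priors are not minimax in a normal means model. Vaintrob and Hänni (2026) obtain width-robust learning in the mean-field regime with an adaptive temperature. Our lower bound is at finite width and fixed temperature, and is uniform over the prior variance.

**Exchangeable Models.** Han and Niles-Weed (2024) bound the $\chi^2$ divergence between a permutation mixture and its i.i.d. counterpart. We need a pointwise bound over a whole family of such mixtures, that is, a bound on its Shtarkov (1987) sum.

Our argument combines three known ideas:

- the dimension count for symmetric tensors in de Finetti reductions (Christandl et al., 2009);
- barycentric spanners (Awerbuch and Kleinberg, 2008);
- polynomial approximation of Gaussian families (Ghosal and van der Vaart, 2001).

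## 4 The Price of Deterministic Parameters

We start with two lemmas. The first says that symmetry turns an approximation of one unit into a domination of the whole layer. Write $\mathrm{Sym}$ for averaging a measure on a product space over permutations of its coordinates.

**Lemma 1 (Domination of Exchangeable Families).** *Let $(\mu_t)_{t\in T}$ and $\nu$ be probability measures on a common space. Let $V$ be a space of finite signed measures of dimension at most $J$. Suppose that for each $t$ some $v_t\in V$ satisfies $|\mu_t-v_t|\le\nu/M$. Put $\mu_t'=(M\mu_t+2\nu)/(M+2)$.*

*Then there are $n\le\binom{M+J}{J}$ vectors $t^1,\dots,t^n\in T^M$ such that, for every $t\in T^M$,*
$$
\mathrm{Sym}\bigotimes_{j=1}^M\mu_{t_j}\;\le\;2e^2\sum_{i=1}^n\mathrm{Sym}\bigotimes_{j=1}^M\mu'_{t^i_j}.
$$

The bound has at most $(M+1)^J$ terms. Without symmetrisation, the same argument would give $(J+1)^M$.

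**Lemma 2 (Approximation of Gaussian Scales).** *Let $\mu_t$ be the law of $(\operatorname{sign}t,|t|z)$, where $z\sim\mathcal N(0,I_D)$ and $t$ is admissible. The hypothesis of Lemma 1 holds with*
$$
J\le C\sqrt D\,\log A\,\log(AMD),
$$
*and with $\nu$ a finite mixture of laws $\mu_t$ satisfying $1/(2A)\le|t|\le2A$.*

Now let the gains in a set $S$ of layers be learned. Fix the other gains, and make all hidden weights stochastic. Write $\Pi_g$ for the prior law of $(f(x_i))_{i\le N}$ given the gains $g$, and put $\Pi_\rho=\int\Pi_g\,d\rho(g)$. Let $D_1=\min(d,N)$, and let $D_\ell=\min(M,N)$ for $\ell\ge2$.

**Theorem 1 (Joint Training is Almost Bayesian).** *There is a prior $\rho$ on the learned gains, depending on neither the inputs nor the labels, such that for all admissible $g$,*
$$
\Pi_g\le e^{\Gamma}\,\Pi_\rho,\qquad \Gamma=C\Lambda^3\sum_{\ell\in S}\sqrt{D_\ell}.
$$
*In particular, for every likelihood and every dataset of size $N$, the maximised evidence is at most $e^\Gamma$ times the evidence of the fully stochastic network with prior $\rho$.*

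All proofs are in Appendix A. In the other direction, a maximum is at least an average. So the maximised evidence is at least that of *every* fully stochastic network whose prior on the learned gains is supported on admissible values.

These two facts give a risk bound. Let $(\hat g,\hat q)$ be any measurable choice that comes within $1$ of the supremum of $\mathcal L$ over admissible gains and $q\in\mathcal Q$. Define
$$
\mathrm{Risk}=\frac1N\,\mathbb E\,\mathbb E_{\hat q}\|f-f^*\|^2,\qquad
r_N=\frac1N\Big(\mathbb E\big[\log p(y\mid f^*)-\sup\mathcal L\big]+\Gamma+1\Big).
$$
By Jensen's inequality, the risk also bounds the error of the mean prediction.

**Theorem 2 (Oracle Inequality).** *If $\tau>1$, then $\mathrm{Risk}\le 2\tau^2r_N/(\tau-1)$. If $\tau=1$ and $r_N\le1/4$, then $\mathrm{Risk}\le4\sqrt{r_N}$.*

*Suppose further that all gains are learned and that $\mathcal Q$ contains the mean-field Gaussians. Let $f^\circ$ be any network with admissible gains, at most $m$ nonzero gains per layer, and hidden weights in $[-1,1]$, where $1\le m\le M$. Then*
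$$
r_N\le\frac{\|f^\circ-f^*\|^2}{N}+C\,\frac{\big(md+(L-1)m^2\big)L\Lambda+\big(\sqrt d+(L-1)\sqrt N\big)\Lambda^3}{N}. \tag{2}
$$

For $L=1$, this is the network with a stochastic input layer and an ordinary deterministic output layer. With $\tau>1$ it learns an $m$-neuron target at rate $md/N$, up to logarithms. It needs no knowledge of $m$, no weight decay and no sparsity prior.

**Remark 1.** Suppose the gains are restricted to zero and signed powers of two. Lemma 1 then applies with $J=O(\log A)$, giving $\Gamma=O(L\log A\log(M+1))$. For comparators with such gains, the $\sqrt N$ term in (2) disappears at every depth.

**Remark 2.** For $L=1$, the proof of Theorem 1 with $D_1=d$ compares the laws of entire functions. The law $q_f$ of $f$ under any pair $(a,q)$ then satisfies $\mathrm{KL}(q_f\|\Pi_\rho)\le\mathrm{KL}(q\|\pi)+\Gamma$. PAC-Bayes bounds for new inputs therefore hold simultaneously for all admissible output layers, at an additive cost of $\Gamma$.

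**Discussion of Assumptions.** The range $A$ enters only through $\log A$, so it can be any polynomial in $M$. The essential assumption is that each fitted number scales a Gaussian vector belonging to one of many exchangeable units.

**Comparison to Previous Results.** For a prior fixed in advance, the passage from evidence to risk is standard (Zhang, 2006; Alquier and Ridgway, 2020). What is new is that it survives the optimisation of up to $LM$ real parameters of the prior, even when $M\gg N$.

## 5 Can Any Other Layer Be Deterministic?

We now consider the usual parameterisation, with the gains of layers $\ell<L$ fixed at $\sqrt{2/M}$. Each of $W^1,\dots,W^L,a$ is either stochastic or deterministic with admissible entries, where $A=M$. A stochastic output layer has prior $\mathcal N(0,\tfrac2MI)$. Inference is exact.

We measure overfitting by how far the fitted evidence exceeds the likelihood of the truth:
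$$
\mathcal O=\sup_{\Theta_D}\log Z(\Theta_D)-\log p(y\mid f^*).
$$

**Theorem 3 (Only the Last Layer Can Be Deterministic).** *Fix $L$ and $\tau$. Let $N\to\infty$ with $N^2\le M\le\exp(N^{1/7})$.*

**(a)** *Suppose that $W^1,\dots,W^L$ are all stochastic. For all inputs of dimension $d\le N$ and all $f^*$,*
$$
\mathbb E\,\mathcal O\le C\sqrt N\log^3M=o(N).
$$
*If $a$ is deterministic and $f^*=0$, the risk tends to zero.*

**(b)** *There are inputs of dimension $O(\log N)$ with the following property. Suppose that $f^*=0$ and that some $W^\ell$ is deterministic. With probability tending to one, $\mathcal O\ge cN$, and every $\Theta_D$ within $1$ of the supremum has a posterior mean $\hat f$ with $\|\hat f-f^*\|^2\ge cN$.*

Exactly two of the $2^{L+1}$ layerwise splits pass this test: the fully stochastic network, and the network whose only deterministic layer is the last. Surrounding a deterministic hidden layer with stochastic layers does not help. The proof shows that the layers before it can be made to transmit the input at a polylogarithmic cost in evidence.

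## 6 Can Partial Stochasticity Beat Both Extremes?

Two questions remain. Is a deterministic output layer ever better than a stochastic one? And can weight decay rescue the other splits? We answer both for $L=1$, where $f(x)=\sum_ja_j\sigma(w_j\cdot x)$.

We compare joint training with $W$ stochastic and $a$ deterministic against three alternatives.

- **Fully stochastic.** The exact posterior mean under $w_j\sim\mathcal N(0,I)$ and $a_j\sim\mathcal N(0,s^2)$, for any $0<s\le M$.
- **Deterministic.** Any minimiser of $\frac12\|y-f\|^2+\frac\lambda2(\|a\|^2+\|W\|_F^2)$, for any $\lambda\ge0$.
- **Stochastic last layer.** The posterior mean under $a\sim\mathcal N(0,I)$, at any maximiser of $\log Z(W)-\frac\lambda2\|W\|_F^2$, for any $\lambda\ge0$.

By homogeneity of the ReLU, separate positive variances or decay rates for the two layers reduce to these cases.

**Theorem 4 (Separation).** *Fix $\tau$. Let $N\to\infty$ through even values, with $N^3\le M\le\exp(N^{1/5})$ and $A=M$. There are inputs of dimension $O(\log N)$ and a target $f^*$ consisting of one ReLU unit such that the following hold.*

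**(a)** *The network with stochastic input layer and deterministic output layer satisfies*
$$
\mathrm{Risk}\le C\,\frac{\log^4M}{N}\quad(\tau>1),\qquad \mathrm{Risk}\le C\,\frac{\log^2M}{\sqrt N}\quad(\tau=1).
$$
*This holds for both exact and mean-field Gaussian inference.*

**(b)** *With probability tending to one, each of the three alternatives satisfies $\|\hat f-f^*\|^2/N\ge c$, simultaneously for all the stated values of $s$ and $\lambda$.*

In this problem, the label depends on one feature of small variance, while the other features are irrelevant. Any setting of $s$ or $\lambda$ that lets an alternative use the relevant feature also lets it fit the noise. This tension is in the spirit of the noise barrier for convex penalties (Bellec, 2018). The partially stochastic network escapes it because the cost of a sharp neuron is only logarithmic in its slope.

## 7 Discussion

Under unpenalised joint training, the layers that need to be stochastic are the hidden ones. The output layer can be fitted almost for free, and doing so can turn an inconsistent wide BNN into a consistent one. This reverses the popular last-layer construction. For shallow networks, it gives a statistical reason for the interest of Sharma et al. (2023) in stochastic input layers.

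The results have limits.

- They concern global optima and error at the observed inputs. They do not address optimisation or the coverage of credible sets.
- The lower bounds use worst-case inputs.
- Theorem 4 concerns Gaussian priors at a fixed temperature. It cannot extend to all fully stochastic networks, since $\rho$ in Theorem 1 is itself a good hierarchical prior.
- We do not know whether the $\sqrt N$ term in (2) is necessary for deep networks with real-valued gains.

## A Proofs

### A.1 Lemmas 1 and 2

*Proof of Lemma 1.* Put $u_t=v_t+\nu/M$. Then
$$
0\le\mu_t\le u_t\le\mu_t+2\nu/M=(1+2/M)\mu'_t. \tag{3}
$$
For $t\in T^M$, let $U_t=\mathrm{Sym}\bigotimes_ju_{t_j}$. Expand each $u_{t_j}$ in a basis of $V+\mathbb R\nu$, which has at most $J+1$ elements. A symmetrised product of basis elements depends only on their multiset. So the $U_t$ span a space of dimension $n\le\binom{M+J}{J}$. By (3), they are nonnegative measures of mass at most $e^2$.

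Fix coordinates on this space. Choose $U_{t^1},\dots,U_{t^n}$ whose determinant has at least half the supremal absolute value, which is finite and positive. By Cramer's rule, every $U_t$ equals $\sum_ic_iU_{t^i}$ with $|c_i|\le2$. Hence $U_t\le2\sum_iU_{t^i}$. Applying (3) on both sides, with $(1+2/M)^M\le e^2$, proves the claim. ∎

*Proof of Lemma 2.* Let $p_\theta$ be the density of $\mathcal N(0,\theta^{-1}I_D)$. A nonzero admissible $t$ has $\theta=t^{-2}\in[A^{-2},A^2]$.

Set $\delta=1/(4\sqrt D)$, and let $\theta_b=A^{-2}(1+\delta)^b$ range over the grid points in this interval. There are $B\le1+20\sqrt D\log A$ of them. Every $\theta$ in the interval equals $\theta_b(1+s)$ for some $b$ and some $s\in[0,\delta]$.

For $|s|\le1/2$,
$$
p_{\theta_b(1+s)}=p_{\theta_b}e^{sS_b-\psi(s)},\qquad S_b(v)=\frac{D-\theta_b\|v\|^2}{2},\qquad \psi(s)=\frac D2\big(s-\log(1+s)\big).
$$
Here $0\le\psi(s)\le Ds^2/2$, so $\psi(\pm2\delta)\le1/8$.

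For $s\in[0,\delta]$, replace $e^{sS_b}$ by the first $k$ terms of its Taylor series. Since $\sum_{i\ge k}|x|^i/i!\le2^{-k}e^{2|x|}$, the resulting error is at most
$$
2^{-k}p_{\theta_b}\big(e^{2\delta S_b}+e^{-2\delta S_b}\big)\le2^{-k}e^{1/8}\big(p_{\theta_b(1+2\delta)}+p_{\theta_b(1-2\delta)}\big).
$$

Let $\nu$ be the uniform mixture of the $4B$ laws with precision $\theta_b(1\pm2\delta)$ and either sign. Their scales lie in $[1/(2A),2A]$. With $k=\lceil\log_2(5BM)\rceil$, the error is at most $\nu/M$.

Take $V$ to be spanned by $\mu_0$ and the measures with densities $p_{\theta_b}S_b^i$, for all $b$, all $i<k$ and either sign. Its dimension is at most $2Bk+1$. ∎

### A.2 Theorem 1

Let $K_\ell$ be the Gram matrix of $h^\ell(x_1),\dots,h^\ell(x_N)$. The matrix $K_{\ell-1}$ has rank at most $D_\ell$. So we can measurably choose $B_\ell\in\mathbb R^{N\times D_\ell}$, as a function of $K_{\ell-1}$, with $B_\ell B_\ell^\top=K_{\ell-1}$.

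Given the earlier layers, the units of layer $\ell$ have independent $\mathcal N(0,K_{\ell-1})$ preactivation vectors. We may therefore generate them as $B_\ell z_j$, with fresh $z_j\sim\mathcal N(0,I_{D_\ell})$. By homogeneity, unit $j$ outputs
$$
g_j^\ell\,\sigma(B_\ell z_j)=\operatorname{sign}(g_j^\ell)\,\sigma\big(B_\ell\,|g_j^\ell|z_j\big).
$$
Both $K_\ell$ and the sum of these outputs are symmetric functions of the $M$ pairs $(\operatorname{sign}g_j^\ell,|g_j^\ell|z_j)$. Consequently, $\Pi_g$ is the image of
$$
\bigotimes_{\ell=1}^L\Big(\mathrm{Sym}\bigotimes_{j=1}^M\mu_{g^\ell_j}\Big)
$$
under a map that does not depend on $g$.

Apply Lemmas 1 and 2 to each factor with $\ell\in S$. Each $\mu'_t$ is a mixture of laws $\mu_{t'}$. The dominating measure is therefore $2e^2n$ times the average of $\mathrm{Sym}\bigotimes_j\mu_{g_j}$ under some prior $\rho_\ell$ on $\mathbb R^M$. Moreover,
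$$
\log(2e^2n)\le3+J\log(M+1)\le C\sqrt{D_\ell}\,\Lambda^3 .
$$
Take $\rho=\bigotimes_{\ell\in S}\rho_\ell$. Products and images preserve inequalities between nonnegative measures, so $\Pi_g\le e^\Gamma\Pi_\rho$. Integrating the likelihood gives the statement about the evidence. ∎

### A.3 Theorem 2

Write $\Delta=f-f^*$ and
$$
\zeta(f)=\log\frac{p(y\mid f)}{p(y\mid f^*)}=\frac{\langle\xi,\Delta\rangle-\|\Delta\|^2/2}{\tau}.
$$
Fix $\eta\in[0,1/2]$. Put $\kappa=(\tau-1+\eta)/(2\tau^2)$ and $F(\xi)=\mathbb E_{\Pi_\rho}e^{\zeta(f)+\kappa\|\Delta\|^2}$.

The Gaussian moment generating function shows that $F$ has mean one when its argument has law $\mathcal N(0,(1-\eta)I)$. By (1), under the true noise law,
$$
\mathbb E\log F(\xi)\le\mathrm{KL}\big(\mathcal N(0,I)\,\|\,\mathcal N(0,(1-\eta)I)\big)\le N\eta^2. \tag{4}
$$
By (1) and Theorem 1, for every $\xi$, every admissible $g$ and every $q$,
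$$
\mathcal L(g,q)-\log p(y\mid f^*)+\kappa\,\mathbb E_q\|\Delta\|^2\le\Gamma+\log F(\xi). \tag{5}
$$
Substitute $(\hat g,\hat q)$ and take expectations to obtain $\kappa\cdot\mathrm{Risk}\le r_N+\eta^2$. For $\tau>1$, choose $\eta=0$. For $\tau=1$, choose $\eta=\sqrt{r_N}$, or let $\eta\downarrow0$ if $r_N=0$.

We next prove (2). For any fixed $(g,q)$,
$$
\mathbb E\big[\log p(y\mid f^*)-\sup\mathcal L\big]\le\frac{\mathbb E_q\|f-f^*\|^2}{2\tau}+\mathrm{KL}(q\|\pi). \tag{6}
$$
Use the gains of $f^\circ$. Only the weights leading into units with nonzero gain, from inputs or from other such units, affect the output. There are at most $P=md+(L-1)m^2$ of them.

Under $q$, give these weights independent Gaussian laws centred at their values in $f^\circ$, with standard deviation $\beta\le1$. Leave all other weights at the prior. Then $\mathrm{KL}(q\|\pi)\le P(\frac12+\log\frac1\beta)$.

Let $\bar m=\max(m,d)$. Each relevant submatrix of $f^\circ$ has Frobenius norm at most $\bar m$. Its perturbation has root-mean-square Frobenius norm at most $\beta\bar m$.

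Let $e_\ell$ be the root-mean-square distance between the $\ell$-th hidden vectors of $f$ and $f^\circ$ at a fixed input. Independence across layers gives
$$
e_\ell\le2A\bar m\,e_{\ell-1}+2\beta(A\bar m)^\ell,\qquad e_0=0.
$$
By induction, $e_L\le2\beta(3A\bar m)^L$. The outputs differ by at most $\sqrt m\,e_L$ in root mean square. Taking $\beta=(3A\bar m)^{-L}/(2\sqrt{mN})$ therefore gives $\mathbb E_q\|f-f^\circ\|^2\le1$.

The right side of (6) is now at most $\|f^\circ-f^*\|^2+1+CPL\Lambda$. Adding $\Gamma+1$ proves (2). ∎

### A.4 Inputs for the Lower Bounds

Let $k=\lceil17\log N\rceil$. By Hoeffding's inequality, two random words in $\{1,2,3,4\}^k$ agree in more than half their positions with probability at most $e^{-k/8}$. So there are $N$ words of which no two do.

Encode each letter by a one-hot vector and divide by $\sqrt k$. This gives nonnegative unit vectors $z_1,\dots,z_N\in\mathbb R^{4k}$ with $\langle z_i,z_j\rangle\le1/2$ for $i\ne j$. The vectors $v_i=4z_i-3\cdot\mathbf 1/\sqrt k$ have entries in $\{1,-3\}/\sqrt k$ and satisfy
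$$
\langle v_i,z_i\rangle=1,\qquad\langle v_i,z_j\rangle\le-1\ \ (j\ne i),\qquad\|v_i\|^2=28,\qquad\|v_i\|_1=10\sqrt k. \tag{7}
$$
In particular, the unit $\sigma(v_i\cdot z)$ equals one at $z_i$ and vanishes at every other $z_j$.

### A.5 Theorem 3

**Part (a).** If $a$ is deterministic, (4) and (5) with $\eta=0$ and $S=\{L\}$ give $\mathbb E\,\mathcal O\le\Gamma\le C\sqrt N\log^3M$. If $a$ is stochastic, Jensen's inequality and $\mathbb E e^{\zeta(f)}\le1$ give $\mathbb E\,\mathcal O\le0$.

When $a$ is deterministic and $f^*=0$, the choice $a=0$ shows that $r_N\le(\Gamma+1)/N\to0$. Theorem 2 then applies.

**Part (b).** Use the inputs $z_1,\dots,z_N$, so that $d=4k$. For this proof, redefine $h^L=\sqrt{2/M}\,\sigma(W^Lh^{L-1})$ and write $f=\langle b,h^L\rangle$ with $b=\sqrt{M/2}\,a$. A stochastic output layer then has $b\sim\mathcal N(0,I)$. Let $\ell_0\le L$ be the first deterministic layer.

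*Step 1: the earlier layers can transmit the input.* We find a fixed linear map $T$ and an event $E$ for the earlier layers, of prior probability at least $\exp(-Ck^4)$, on which
$$
\|Th^{\ell_0-1}(z_i)-z_i\|_\infty\le\frac1{20\sqrt k}\quad\text{for all }i. \tag{8}
$$
If $\ell_0=1$, take $T=I$. Otherwise, for $r\le d$, let $u_r^0$ be the $r$-th basis vector and put $u_r^\ell=\sqrt{2/M}\,W^\ell u_r^{\ell-1}$.

For $w\sim\mathcal N(0,I)$, symmetry gives $\mathbb E[(w\cdot u)\sigma(w\cdot h)]=\langle u,h\rangle/2$ and $\mathbb E\,\sigma(w\cdot h)^2=\|h\|^2/2$. Hence
$$
\langle u_r^\ell,h^\ell(z_i)\rangle,\qquad\|h^\ell(z_i)\|^2,\qquad2^{-\ell}\|u_r^\ell\|^2
$$
are martingales in $\ell$. Each new value is an average of $M$ conditionally i.i.d. terms with second moments at most $C(\|u_r^{\ell-1}\|^4+\|h^{\ell-1}(z_i)\|^4)$. These fourth moments grow by at most a constant factor per layer. So all three martingales have variance at most $C/M$.

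Write $u_r$ and $h_i$ for the vectors at level $\ell_0-2$. Since $M\ge N^2$, Chebyshev's inequality and a union bound show that, with probability at least $1/2$,
$$
|\langle u_r,h_i\rangle-z_{i,r}|\le\frac1{40\sqrt k},\qquad\|h_i\|\le2,\qquad\|u_r\|^2\le2^L\quad\text{for all }i,r.
$$
Condition on such an outcome. Let $w_1,\dots,w_d$ be the first $d$ rows of $W^{\ell_0-1}$, and put $R=40k^{3/2}$. Consider the event
$$
|\langle w_r-Ru_r,h_i\rangle|\le k\quad\text{for all }i,r.
$$
This is a translate of a symmetric set whose Gaussian measure is at least $1-2Nde^{-k^2/8}\ge1/2$. Translating a symmetric set by $\mu$ multiplies its standard Gaussian measure by at least $e^{-\|\mu\|^2/2}$. The event therefore has probability at least $\frac12\exp(-2^LdR^2/2)\ge\exp(-Ck^4)$.

On this event, $\langle w_r,h_i\rangle/R$ is within $1/(20\sqrt k)$ of $z_{i,r}$. Since $z_{i,r}\ge0$, so is its positive part. Thus (8) holds when $T$ selects the first $d$ coordinates and multiplies them by $\sqrt{M/2}/R$.

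*Step 2: the deterministic layer selects the large labels.* Put $c_L=\pi^{-L/2}/2$, where $\pi$ here is the numerical constant. Let $t=(9/4+3\tau/2)/c_L$ and $I=\{i:y_i>t\}$. With probability tending to one, $|I|\ge cN$ and $\|y\|^2\le2N$.

For $i\in I$, set row $i$ of $W^{\ell_0}$ to $\sqrt{M/2}\,T^\top v_i$. Set its other rows to zero. By (7) and (8), on $E$ we have:

- for $i\notin I$, $h^{\ell_0}(z_i)=0$;
- for $i\in I$, $h^{\ell_0}(z_i)$ is the $i$-th basis vector times some $\gamma_i\in[1/2,3/2]$.

Set any later deterministic hidden matrix to $\sqrt{M/2}$ times the identity, so that it passes its input unchanged. All these entries are admissible for large $N$.

*Step 3: the evidence is large.* If some later hidden layer is stochastic, let $b^\circ=\mathbf 1/\sqrt M$. Otherwise, let $b^\circ$ be the indicator vector of $I$.

Let $q$ keep the later stochastic hidden layers at their prior. If the output layer is deterministic, set $b=b^\circ$, which is admissible. If it is stochastic, let $b\sim\mathcal N(b^\circ,I)$ under $q$. The KL cost is at most $|I|/2$.

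A stochastic layer maps $h$ to a nonnegative vector $h'$ with
$$
\mathbb E\|h'\|^2=\|h\|^2,\qquad\mathbb E\|h'\|\ge\mathbb E\|h'\|_1/\sqrt M=\|h\|/\sqrt\pi .
$$
For $i\in I$, it follows that $\mathbb E_qf(z_i)\ge c_L$ and $\mathbb E_qf(z_i)^2\le2\gamma_i^2\le9/2$. For $i\notin I$, we have $f(z_i)=0$.

Apply (1) conditionally on each outcome in $E$, and then integrate over $E$. This gives
$$
\mathcal O\ge|I|\Big(\frac{c_Lt-9/4}{\tau}-\frac12\Big)-Ck^4=|I|-Ck^4\ge cN.
$$

*Step 4: large evidence forces large error.* The supremum in (1) is attained by the posterior. So for any $\Theta_D$,
$$
\log Z(\Theta_D)-\log p(y\mid0)\le\mathbb E_{\rm post}\,\zeta(f)\le\langle y,\hat f\rangle/\tau\le\sqrt{2N}\,\|\hat f\|.
$$
The left side is at least $cN-1$ for any near-maximiser. ∎

### A.6 Theorem 4

Let $n=N/2$ and $\varepsilon=N^{-2}$. The inputs are the pairs $(z_i,\pm\varepsilon)$ for $i\le n$, so $d=4k+1$. The target is $f^*(x)=\sigma(x_d)/\varepsilon$, which takes the values $1$ and $0$ on each pair.

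Its gain $N^2$ is admissible, so (2) with $L=m=1$ gives $r_N\le C\log^4M/N$. Part (a) follows from Theorem 2.

For part (b), let $\psi_i\in\mathbb R^N$ be the indicator of pair $i$. By (7), it is the output of the unit with weights $(v_i,0)$. Let $u=\sum_i\bar u_i\psi_i$ be the projection of $\xi$ onto the span of the $\psi_i$. With probability tending to one,
$$
\|y\|^2\le2N,\qquad N/3\le\|u\|^2\le N,\qquad\#\{i:|\langle\xi,\psi_i\rangle|\ge2\tau+1\}\ge cN. \tag{9}
$$
The rest of the proof holds for every $y$ satisfying (9), once $N$ is large.

Write $r=y-\hat f$. Each of the following conditions implies $\|\hat f-f^*\|^2\ge cN$.

- **(U)** $\hat f$ is $1/(4\varepsilon)$-Lipschitz in its last coordinate. Its values on a pair then differ by at most $1/2$, so each pair contributes squared error at least $1/8$.
- **(O1)** $|\langle r,u\rangle|\le N/6$. Then $\langle\hat f-f^*,u\rangle=\|u\|^2-\langle r,u\rangle\ge N/6$, and Cauchy–Schwarz applies.
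- **(O2)** $|\langle r,\psi_i\rangle|\le2\tau$ for all $i$. Each pair counted in (9) then contributes squared error at least $1/2$.

**The deterministic network.** Comparison with the zero network gives $\lambda(\|a\|^2+\|W\|_F^2)/2\le N$. If $\lambda\ge4/N$, the Lipschitz constant is at most $N/\lambda\le1/(4\varepsilon)$, so (U) holds.

Suppose that $\lambda<4/N$. Each unit contributes a vector in $\mathbb R^{N+1}$, consisting of its outputs and its penalty. Rescaling the unit multiplies this vector by any chosen nonnegative number. By Carathéodory's theorem for cones, $N+1$ units reproduce the outputs and penalty of the minimiser.

With $n$ of the remaining units, we can add $tu$ to the output at an extra penalty of $\lambda|t|\sqrt{28}\sum_i|\bar u_i|$. Optimality as $t\to0^\pm$ gives
$$
|\langle r,u\rangle|\le\lambda\sqrt{28}\sum_i|\bar u_i|\le\lambda\sqrt{28}\,N/2=O(1).
$$
So (O1) holds.

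**Conditional Gaussian formulas.** For the other two cases, let $\Phi=(\sigma(w_j\cdot x_i))_{i,j}$ and $K=s^2\Phi\Phi^\top$. In the last-layer case, $s=1$. Given $W$, the posterior mean $\bar a$ minimises $\|y-\Phi a\|^2/(2\tau)+\|a\|^2/(2s^2)$. Its residual $r_W=y-\Phi\bar a=\tau(K+\tau I)^{-1}y$ satisfies
$$
\Phi^\top r_W=\tau\bar a/s^2,\qquad\|r_W\|\le\sqrt{2N},\qquad\|\bar a\|\le s\sqrt{2N}. \tag{10}
$$
Moreover,
$$
\log\frac{Z(W)}{Z(0)}=\frac{\|y\|^2}{2\tau}-\Big(\frac{\|r_W\|^2}{2\tau}+\frac{\|\bar a\|^2}{2s^2}\Big)-\frac12\log\det(I+K/\tau). \tag{11}
$$

**The stochastic last layer.** Comparison with $W=0$ in (11) gives $\|\bar a\|^2+\lambda\|W\|_F^2\le2N$. If $\lambda\ge16/N^2$, the Lipschitz constant is at most $\|\bar a\|\|W\|_F\le N/\sqrt\lambda\le1/(4\varepsilon)$, so (U) holds.

Suppose that $\lambda<16/N^2$. The objective and the fitted values depend on $W$ only through $(K,\|W\|_F^2)$. By Carathéodory's theorem, $N(N+1)/2+1<M$ units reproduce this pair.

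Give a spare unit the weights $\sqrt t\,(v_i,0)$. This adds $t\psi_i\psi_i^\top$ to $K$. The derivative of the objective at $t=0$ must be nonpositive, so
$$
\langle r,\psi_i\rangle^2/\tau^2\le\psi_i^\top(K+\tau I)^{-1}\psi_i+28\lambda\le2/\tau+28\lambda\le4.
$$
Thus (O2) holds.

**The fully stochastic network.** Put $\alpha=s^2M\le M^3$. By (11),
$$
(1+\operatorname{tr}K/N)^{-N/2}\le Z(W)/Z(0)\le e^N.
$$
Under the prior, $\mathbb E\operatorname{tr}K\le\alpha N$. Jensen's inequality therefore shows that the posterior density of $W$ relative to its prior is at most $e^H$, where
$$
H=N+\tfrac N2\log(1+\alpha)\le CN\log M.
$$

*Case 1: $\alpha\le N^2$.* Let $Q=\sum_jw_{j,d}^2$, whose prior law is $\chi^2_M$. Then
$$
\exp(\mathbb E_{\rm post}Q/4)\le\mathbb E_{\rm post}e^{Q/4}\le e^H2^{M/2}.
$$
Hence $\mathbb E_{\rm post}Q\le2M$. By (10), the Lipschitz constant of $\hat f$ in its last coordinate is at most
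$$
\mathbb E_{\rm post}\big[\|\bar a\|\sqrt Q\big]\le2\sqrt{\alpha N}\le2N^{3/2}\le1/(4\varepsilon).
$$
So (U) holds.

*Case 2: $\alpha>N^2$.* We show that the hidden units can almost surely reproduce $u$ cheaply, up to an exponentially small posterior probability.

For $w\sim\mathcal N(0,I_d)$, let $\phi(w)=(\sigma(w\cdot(z_i,0)))_{i\le n}$ and $G=\mathbb E\,\phi\phi^\top$. Expanding in normalised Hermite polynomials gives $G_{ij}=\sum_{\nu\ge0}c_\nu^2\langle z_i,z_j\rangle^\nu$. Each term is a positive semidefinite matrix. For even $\nu\ge2$, Gaussian integration by parts gives
$$
c_\nu^2=\frac{((\nu-3)!!)^2}{2\pi\,\nu!}\ge\frac1{2\pi\nu^3}.
$$
Take the least even $\nu$ with $2^\nu\ge N$. By diagonal dominance, $(\langle z_i,z_j\rangle^\nu)_{i,j}\succeq I/2$. Thus $G\succeq\kappa I$ with $\kappa=c/\log^3N$.

Define $\chi(w)=\bar u^\top G^{-1}\phi(w)$. Then $\mathbb E[\chi\phi]=\bar u$ and $\mathbb E\chi^2\le N/\kappa$. Since $\chi$ is positively homogeneous, $\mathbb E[\chi^2\|w\|^2]=(d+2)\,\mathbb E\chi^2$.

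Choose $n_B=\lceil3H\rceil$ disjoint blocks of $m=\lfloor M/n_B\rfloor$ units each. Because $M\ge N^3$ and $\alpha>N^2$,
$$
m\ge cN^2/\log N,\qquad ms^2\ge\frac{\alpha}{2n_B}\ge cN/\log N. \tag{12}
$$
For one block, put $a'_j=\chi(w_j)/m$ inside the block and $a'_j=0$ outside it.

Replacing $(z_i,0)$ by $(z_i,\pm\varepsilon)$ changes a unit's output by at most $\varepsilon|w_d|$. So each coordinate of the prior mean of $\Phi a'$ is within $\varepsilon\sqrt{N/\kappa}$ of the corresponding coordinate of $u$. Adding the variance of an average of $m$ independent terms gives
$$
\mathbb E\|\Phi a'-u\|^2\le\frac{\varepsilon^2N^2}{\kappa}+\frac{2N^2(d+2)}{\kappa m}\le C\log^5N,\qquad\mathbb E\|a'\|^2\le\frac N{\kappa m}.
$$
Call a block *good* if both squared norms are at most four times these bounds. Under the prior, the blocks are independent and each is good with probability at least $1/2$. The posterior probability that no block is good is therefore at most $e^H2^{-n_B}\le e^{-H}$.

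If some block is good, (10) and (12) give
$$
|\langle r_W,u\rangle|\le\|r_W\|\,\|\Phi a'-u\|+\frac\tau{s^2}\|\bar a\|\,\|a'\|\le C\sqrt N\log^{5/2}N+\frac{CN}{\sqrt{\kappa ms^2}}=o(N).
$$
In every case, $|\langle r_W,u\rangle|\le\sqrt2\,N$. Since $r=\mathbb E_{\rm post}\,r_W$, we obtain $|\langle r,u\rangle|=o(N)$, uniformly in $s$. So (O1) holds, which completes the proof. ∎
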